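# RANDOM SEARCH UNDER ADDITIVE NOISE WITH ONE OR TWO OBSERVATIONS PER POINT

Claude

*Autonomous unpublished manuscript*

## §1. Devroye and Krzyżak's contributions to noisy optimization

Continuing the work of Yakowitz and Fisher (1973), Devroye and Krzyżak (2002) asked how to minimize a measurable function $Q$ by probing it at independent random points, when each evaluation carries additive noise of unknown distribution. They gave two answers. Suppose first that every point is evaluated once and the point with the lowest observation is reported. The search then converges in probability under stable noise, and almost surely under strongly stable noise (their Theorems 1 and 2). Both conditions require a left tail lighter than exponential. If nothing is assumed about the noise, a tournament among the first $n$ points converges almost surely, provided that each point is evaluated $\lambda_n$ times and $\lambda_n/\log n\to\infty$ (their Theorem 4).

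We show that, with a different way of selecting the reported point, $\lambda_n\equiv2$ is enough, and that this is best possible. The setting is theirs: i.i.d. probe points in $\mathbb R^d$, a measurable $Q$ with finite essential infimum, and i.i.d. additive noise.

- With **one** observation per point, a single rule converges almost surely under every noise distribution, as soon as $Q$ is bounded on some open set of positive probability. The same rule converges almost surely for every $Q$ under strongly stable noise, and in probability in all cases (Theorem 1).
- With **two** observations per point, almost sure convergence holds for every $Q$ and every noise distribution. It suffices that infinitely many points, however sparse, are evaluated twice (Theorem 2).
- No algorithm that makes only finitely many repeated evaluations, whatever it observes, converges almost surely for every $Q$ and every noise distribution. No integrability condition on $Q$ removes the obstacle (Theorem 3).

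Convergence in probability is the easy part, and the substance lies in the almost sure statements. Our rules use the positions of the probe points, which the tournament does not. They are not built for speed, and we claim no rate of convergence.

In the last section we settle, in the negative, the question on universal convergence under non-additive noise with which Devroye and Krzyżak end their paper (Theorem 4).

## §2. Formulation of the problem

A **search problem** consists of a Borel probability measure $\mu$ on $\mathbb R^d$ and a real Borel function $Q$ with
$$q=\operatorname{ess\,inf}Q(X)>-\infty ,$$
where $X$ has law $\mu$. An evaluation at $x$ returns $Q(x)$ plus an independent copy of a random variable $\eta$, the noise. Its distribution function $G$ is arbitrary. We write $\chi(u)=\mathbb Ee^{iu\eta}$.

In pure random search, the probe points $X_1,X_2,\ldots$ are i.i.d. with law $\mu$. The point $X_i$ is evaluated $r_i\ge1$ times, where the $r_i$ are fixed in advance, and $Y_i$ denotes the first observation at $X_i$. A **selection rule** chooses $X_n^*$ among $X_1,\ldots,X_n$ as a measurable function of these points and their observations. It has no knowledge of $Q$, $\mu$ or $G$. The goal is $Q(X_n^*)\to q$. Since $Q(X_i)\ge q$ for all $i$ almost surely, only upper deviations matter.

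Let $\eta_1,\eta_2,\ldots$ be independent copies of $\eta$. The noise is **stable** if $\min(\eta_1,\ldots,\eta_n)-z_n\to0$ in probability for some constants $z_n$, and **strongly stable** if this holds almost surely (Geffroy, 1958). Normal noise is strongly stable. Double exponential and Cauchy noise are not even stable.

## §3. Noisy random search: a short survey

One line of work ignores the noise and reports the lowest observation (Rubinstein and Weissman, 1979; Devroye and Krzyżak, 2002). Apart from exceptional problems, stability is then necessary.

A second line repeats the evaluations. Rank methods need no condition on the noise (Devroye, 1977; Devroye and Krzyżak, 2002). Chia and Glynn (2013) obtain limit laws for averages. Zhou and Jiang (2026) and Zhou and Spall (2026) prove almost sure convergence under subgaussian noise of known scale, with about $k$ observations at the $k$-th point. For Bernoulli observations, Gong and Sellke (2023) determine the best failure probability under a fixed budget.

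In these methods the number of observations per point is unbounded. This cannot be avoided if positions are ignored. Let $Q$ be the indicator of a set of probability $1/2$, and let the noise have density $e^{-|y|}/2$. Given any $r$ observations at a point, the probability that $Q=1$ there is at least $1/(1+e^r)$.

A third line, the closest to ours, evaluates each point once and averages over neighbors. It includes the nearest neighbor method of Devroye (1978) and the shrinking ball methods of Baumert and Smith (2002), Andradóttir and Prudius (2010), and Kiatsupaibul, Smith and Zabinsky (2018). These results assume a continuous objective and moment or tail conditions on the noise. We know of no earlier almost sure result, with boundedly many observations per point, that dispenses with both.

Several of our tools are borrowed. Partitioning estimates are classical (Györfi, Kohler, Krzyżak and Walk, 2002). Differences of repeated measurements are a standard source of information on unknown noise (Delaigle, Hall and Meister, 2008). High moments were used by Meister (2006) to locate the endpoint of a distribution observed with noise. Counterexamples built from ever finer oscillations appear in Morvai, Kulkarni and Nobel (1999).

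## §4. Search and partitioning estimates

Both of our rules first choose a cube and then a point in it. The odd-numbered probe points, called training points, serve to choose the cube. The even-numbered ones are kept in reserve.

By a cube we mean a half-open dyadic cube of side $2^{-j}$, $j\ge0$. Enumerate the cubes as $C_1,C_2,\ldots$. Let $\mathcal C_\ell$ consist of those among $C_1,\ldots,C_\ell$ that contain at least $\max(2,\sqrt\ell)$ of the first $\ell$ training points. Almost surely, no cube of measure zero ever belongs to $\mathcal C_\ell$, and each cube of positive measure does for all large $\ell$.

If $\mu(A)>0$, let $Y_A,Y_A'$ be independent, with the law of $Q(X)+\eta$ given $X\in A$. With $\psi(y)=1/(1+e^{-y})$, put
$$M(A)=\mathbb E\psi(Y_A),\qquad \varphi(A;u)=\mathbb Ee^{iuY_A},\qquad K(A)=\mathbb Ee^{-|Y_A-Y_A'|}.$$
For $A\in\mathcal C_\ell$, let $M_\ell(A)$, $\varphi_\ell(A;u)$ and $K_\ell(A)$ be the corresponding averages. They are formed from the $Y_i$ at those of the first $\ell$ training points that lie in $A$. For $K_\ell$ we group these values into disjoint consecutive pairs. Set
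$$a_\ell=\min_{A\in\mathcal C_\ell}M_\ell(A),\qquad b_\ell(C)=\max_{A\in\mathcal C_\ell,\ A\subseteq C}M_\ell(A)\quad(C\in\mathcal C_\ell).$$
We also use the notation
$$\delta_\ell=\ell^{-1/5},\qquad \|f\|=\int_{-1}^1|f(u)|\,du,\qquad \kappa=\mathbb Ee^{-|\eta_1-\eta_2|},$$
and we let $q_C\le\infty$ be the $\mu$-essential supremum of $Q$ on $C$.

The function $m(v)=\mathbb E\psi(v+\eta)$ is continuous and strictly increasing, with $m(\infty)=1$. Moreover $M(A)=\mathbb E\{m(Q(X))\mid X\in A\}$. By Markov's inequality,
$$\rho(A,\epsilon)\stackrel{\rm def}{=}\mathbb P\{Q(X)>q+\epsilon\mid X\in A\}\le\frac{M(A)-m(q)}{m(q+\epsilon)-m(q)} .\tag{1}$$

**Lemma 1.**

A. *Let $C$ be $\mathbb R^d$ or a cube of positive measure, and let $v$ be in the support of the law of $Q(X)$ given $X\in C$. There is a sequence of cubes $A\subseteq C$ of positive measure along which $M(A)\to m(v)$, $\|\varphi(A;u)-\chi(u)e^{iuv}\|\to0$ and $K(A)\to\kappa$.*

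B. *Almost surely, for all large $\ell$ and all $A\in\mathcal C_\ell$, each of $|M_\ell(A)-M(A)|$, $\|\varphi_\ell(A;u)-\varphi(A;u)\|$ and $|K_\ell(A)-K(A)|$ is at most $\delta_\ell$.*

C. *Almost surely, $a_\ell\to m(q)$, and $b_\ell(C)\to m(q_C)$ for every cube $C$ of positive measure.*

**Proof.** For $\delta>0$, the set $S=C\cap\{|Q-v|<\delta\}$ has positive measure. By the martingale convergence theorem, for $\mu$-almost every $x\in S$ we have $\mu(S\cap A)/\mu(A)\to1$ along the cubes $A$ shrinking to $x$. These cubes eventually lie in $C$. Hence the law of $Q(X)$ given $X\in A$ can be made to tend weakly to the point mass at $v$, and part A follows.

For B, condition on which training points fall in $A$, and suppose there are $N\ge\max(2,\sqrt\ell)$ of them. Their observations are independent copies of $Y_A$. We use the inequality of McDiarmid (1989): if a function of $N$ independent variables changes by at most $c$ when one variable is changed, then it exceeds its mean by $\delta$ with probability at most $\exp(-2\delta^2/(Nc^2))$.

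This applies directly to $\pm M_\ell(A)$ and $\pm K_\ell(A)$. It applies to $\|\varphi_\ell-\varphi\|$ with $c=4/N$, and the mean of that quantity is at most $2/\sqrt N\le\delta_\ell/2$ for large $\ell$. So each of the three errors exceeds $\delta_\ell$ with probability at most
$$2\exp(-N\delta_\ell^2/32)\le2\exp(-\ell^{1/10}/32).$$
There are at most $\ell$ cubes to consider, and the Borel–Cantelli lemma gives B.

By A, the infimum of $M(A)$ over all cubes of positive measure is $m(q)$, and its supremum over those inside $C$ is $m(q_C)$. Together with B, this gives C. $\square$

A rule is specified by a sequence of tests, which look only at the training points and their observations. Put $\ell_0=0$. Let $\ell_k$ be the least $\ell>\ell_{k-1}$ at which some $A\in\mathcal C_\ell$ passes the $k$-th test, and let $A_k$ be the first such cube. The $k$-th test always includes the requirement
$$M_\ell(A)\le a_\ell+1/k.\tag{2}$$

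To pass from cubes to points, put $T_0=0$. Starting at $i=\max(T_{k-1},\ell_k)+1$, collect the reserve pairs $(X_{2i},Y_{2i})$ with $X_{2i}\in A_k$ until there are $2^k$ of them. This is the $k$-th batch, and $T_k$ is its last index $i$. Let $Z_k$ be the point of the batch with the lowest observation, the earliest one in case of ties. We report
$$X_n^*=Z_k\quad\text{for }2T_k\le n<2T_{k+1},$$
and $X_n^*=X_1$ for $n<2T_1$. Thus $X_n^*$ depends only on the first $n$ probe points and their observations.

**Lemma 2.** *Assume that every $\ell_k$ is almost surely finite.*

A. *Almost surely $\rho(A_k,\epsilon)\to0$ for all $\epsilon>0$. Also, $Q(X_n^*)\to q$ in probability.*

B. *If $\sum_k\rho(A_k,\epsilon)<\infty$ almost surely for every $\epsilon>0$, then $Q(X_n^*)\to q$ almost surely.*

C. *If the noise is strongly stable, then $Q(X_n^*)\to q$ almost surely.*

**Proof.** By (2) and Lemma 1, $M(A_k)\to m(q)$ almost surely. Hence $\rho(A_k,\epsilon)\to0$ by (1).

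The $T_k$ are almost surely finite, since $\mu(A_k)>0$. Let $\mathcal H$ be the $\sigma$-field generated by the training data and the index sets of all the batches. Given $\mathcal H$, the $k$-th batch consists of $2^k$ independent copies of $(X,Q(X)+\eta)$ conditioned on $X\in A_k$. Put
$$\sigma_k(\epsilon)=\mathbb P\{Q(Z_k)>q+\epsilon\mid\mathcal H\}.$$
The probability that the $j$-th member of the batch is selected, given that its $Q$-value is $v$, is nonincreasing in $v$. The indicator of $[v>q+\epsilon]$ is nondecreasing in $v$. These two functions of the $Q$-value therefore have nonpositive covariance. Summing over $j$, we obtain
$$\sigma_k(\epsilon)\le\rho(A_k,\epsilon).$$

The index $k(n)$ with $X_n^*=Z_{k(n)}$ is $\mathcal H$-measurable and tends to infinity. Dominated convergence now gives A. The Borel–Cantelli lemma, applied conditionally on $\mathcal H$, gives B.

For C, take $k$ so large that $\rho(A_k,\epsilon)\le1/2$. Suppose that a member of the batch with $Q>q+2\epsilon$ and noise $y$ is selected. Then no other member has both $Q\le q+\epsilon$ and noise at most $y+\epsilon$. Thus
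$$\sigma_k(2\epsilon)\le2^k\int\bigl(1-G(y+\epsilon)/2\bigr)^{2^k-1}\,dG(y).$$
For $0<z\le1$ we have $\sum_{k\ge1}2^k(1-z)^{2^k-1}\le2\sum_{j\ge0}(1-z)^j=2/z$. So $\sum_k\sigma_k(2\epsilon)$ is finite, and C follows, provided that
$$\int\frac{dG(y)}{G(y+\epsilon)}<\infty.\tag{3}$$

Condition (3) is a classical consequence of strong stability (Barndorff-Nielsen, 1963). We include the short argument. For $n\ge2$ let $z_n=\inf\{y:G(y)\ge1/n\}$. Each of the events $[\min_{i\le n}\eta_i\le z_n]$ and $[\min_{i\le n}\eta_i\ge z_n]$ has probability at least $1/4$. So these $z_n$ may serve as the constants in the definition of strong stability. Hence $\eta_n>z_n-\epsilon$ for all large $n$ almost surely, and $\sum_nG(z_n-\epsilon)<\infty$ by the second Borel–Cantelli lemma. The terms of this series are nonincreasing, so $\sum_j2^jG(z_{2^j}-\epsilon)<\infty$.

If $2^{-j-1}\le G(y+\epsilon)<2^{-j}$ with $j\ge1$, then $y<z_{2^j}-\epsilon$. The set where $G(y+\epsilon)=0$ has $G$-measure zero. The integral in (3) is therefore at most $2+\sum_{j\ge1}2^{j+1}G(z_{2^j}-\epsilon)$, which is finite. $\square$

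## §5. One observation per point

For almost sure convergence we want the probabilities $\rho(A_k,\epsilon)$ to be summable. The martingale convergence theorem gives no rate, so the data must show that they are small. The difficulty is that the variation of $Q$ inside a cube looks exactly like extra noise.

We get around this by comparing two cubes. Where $Q$ is near its minimum, it can deviate appreciably only upward. Where it is near its maximum, it can deviate appreciably only downward. If the observations in the two cubes have the same law up to a translation, then both kinds of deviation must be rare.

Put $\gamma_k=2^{-k^2}$. A cube $A\in\mathcal C_\ell$ passes the $k$-th test if $\delta_\ell\le\gamma_k$, if (2) holds, and if for every $C\in\mathcal C_\ell\cap\{C_1,\ldots,C_k\}$ there are a cube $A'\in\mathcal C_\ell$ with $A'\subseteq C$ and a rational number $s$ such that
$$M_\ell(A')\ge b_\ell(C)-1/k,\qquad \|\varphi_\ell(A;u)-e^{-ius}\varphi_\ell(A';u)\|\le\gamma_k.\tag{4}$$

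**Theorem 1.** *Let $r_i\equiv1$, and use the rule just defined. For every search problem and every noise distribution, $Q(X_n^*)\to q$ in probability. The convergence is almost sure if either*

(a) *$Q$ is $\mu$-essentially bounded on some open set of positive $\mu$-measure, or*

(b) *the noise is strongly stable.*

**Examples.** Condition (a) holds for every bounded measurable $Q$, however irregular. It also holds for every $Q$ that is continuous at one point of the support of $\mu$. Under (a) the noise may be Cauchy, discrete or singular, and $\chi$ may have zeros. $\square$

Since $\chi$ is known to be nonzero only near the origin, we must work with low frequencies. The next lemma shows that they suffice.

**Lemma 3.** *There is an absolute constant $c>0$ with the following property. Let $U\ge0$ and $-B\le W\le\theta$ be random variables, where $B,\theta\ge0$ are constants. Let $u_0,\epsilon>0$, and assume that*
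$$\int_{-u_0}^{u_0}\bigl|\mathbb Ee^{iuU}-\mathbb Ee^{iuW}\bigr|\,du\le\gamma .$$
*Then, for every odd integer $N\ge u_0\max(B,\epsilon)$,*
$$\mathbb P\{U>\epsilon\}\le\Bigl(\frac{\theta}{c\epsilon}\Bigr)^N+\frac{\gamma N}{u_0}\Bigl(\frac{2N}{cu_0\epsilon}\Bigr)^N .$$

**Proof.** Let $\operatorname{sinc}x=(\sin x)/x=\frac12\int_{-1}^1e^{iux}\,du$, and set
$$w(y)=\operatorname{sinc}1-\operatorname{sinc}(1+y).$$
The derivative of sinc is negative on $[1,2]$, and $\operatorname{sinc}x\le\operatorname{sinc}2$ for $x\ge2$. So there is a $c>0$ with $w(y)\ge c\min(y,1)$ for $y\ge0$. Also $w(y)\le y$ for $y\ge0$, and $w(y)\le0$ for $-2\le y\le0$.

Put $t=u_0/N$, so that $tB\le1$ and $t\epsilon\le1$. Since $N$ is odd,
$$\mathbb E\,w(tU)^N\ge(ct\epsilon)^N\,\mathbb P\{U>\epsilon\},\qquad \mathbb E\,w(tW)^N\le(t\theta)^N.\tag{5}$$

Next, $w(tx)=\operatorname{sinc}1-\int e^{iux}f(u)\,du$, where $f(u)=e^{iu/t}/(2t)$ on $[-t,t]$ and $f=0$ elsewhere. As $\int|f|=1$, the $j$-fold convolution of $f$ is bounded in modulus by $1/(2t)$. It vanishes outside $[-jt,jt]$. By the binomial theorem,
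$$w(tx)^N=(\operatorname{sinc}1)^N+\int_{-u_0}^{u_0}e^{iux}R(u)\,du,\qquad |R|\le2^N/t .$$
The two expectations in (5) thus differ by at most $2^N\gamma/t$. Dividing by $(ct\epsilon)^N$ completes the proof. $\square$

**Proof of Theorem 1.** We first check that every $\ell_k$ is finite. Fix $k$. By Lemma 1A there is a cube $A$ of positive measure with
$$M(A)<m(q)+1/k,\qquad\|\varphi(A;u)-\chi(u)e^{iuq}\|\le\gamma_k/4 .$$
Let $C$ be any of $C_1,\ldots,C_k$ that has positive measure. Choose $v$ in the support of the law of $Q(X)$ given $X\in C$, with $m(v)>m(q_C)-1/k$. By Lemma 1A there is a cube $A'\subseteq C$ of positive measure with
$$M(A')>m(q_C)-1/k,\qquad\|\varphi(A';u)-\chi(u)e^{iuv}\|\le\gamma_k/4 .$$
For a rational $s$ close enough to $v-q$, we then have $\|\varphi(A;u)-e^{-ius}\varphi(A';u)\|\le3\gamma_k/4$. By parts B and C of Lemma 1, $A$ passes the $k$-th test for all large $\ell$.

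Lemma 2 now gives the convergence in probability, and the almost sure convergence under (b).

Assume (a). An open set is a countable union of cubes, so there is a cube $C$ with $\mu(C)>0$ and $q_C<\infty$. Fix a realization of the training data for which the conclusions of Lemma 1 hold. In the rest of the proof, probabilities and expectations are taken with this realization fixed.

For large $k$, the cube $C$ is among those examined by the $k$-th test at $\ell=\ell_k$. Let $A_k'$ and $s_k$ satisfy (4) for $C$ and $A=A_k$. Let $U_k$ have the law of $Q(X)-q$ given $X\in A_k$, and let $V_k$ have the law of $q_C-Q(X)$ given $X\in A_k'$. Then
$$U_k\ge0,\qquad0\le V_k\le q_C-q .$$
By Lemma 2A, $U_k\to0$ in probability. By (4) and Lemma 1, $M(A_k')\to m(q_C)$. Markov's inequality, used as in (1), shows that $V_k\to0$ in probability as well.

Put $\theta_k=q_C-q-s_k$. Then
$$|\varphi(A_k;u)-e^{-ius_k}\varphi(A_k';u)|=|\chi(u)|\,\bigl|\mathbb Ee^{iuU_k}-\mathbb Ee^{iu(\theta_k-V_k)}\bigr| .$$
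By (4), Lemma 1B and $\delta_{\ell_k}\le\gamma_k$, the left side has norm at most $3\gamma_k$ for large $k$. Choose $u_0\in(0,1]$ with $|\chi|\ge1/2$ on $[-u_0,u_0]$. We get
$$\int_{-u_0}^{u_0}\bigl|\mathbb Ee^{iuU_k}-\mathbb Ee^{iu(\theta_k-V_k)}\bigr|\,du\le6\gamma_k.\tag{6}$$
Since $U_k$ and $V_k$ tend to zero in probability, (6) implies that $\int_{-u_0}^{u_0}|1-e^{iu\theta_k}|\,du\to0$. This integral is at least $2u_0(1-\operatorname{sinc}(u_0\theta_k))$. Hence $\theta_k\to0$.

Now apply Lemma 3 with $U=U_k$, $W=\theta_k-V_k$, $\theta=|\theta_k|$, $B=q_C-q+1$ and $N=2k+1$. For every $\epsilon>0$ and all large $k$,
$$\rho(A_k,\epsilon)=\mathbb P\{U_k>\epsilon\}\le\Bigl(\frac{|\theta_k|}{c\epsilon}\Bigr)^{2k+1}+2^{-k^2}e^{O(k\log k)} .$$
The right side is summable, however slowly $\theta_k$ tends to zero. Lemma 2B concludes the proof. $\square$

The theorem extends to mixed random search. There, the $n$-th point is drawn from $\mu$ if an independent coin with success probability $\alpha_n$ succeeds, and is chosen arbitrarily otherwise. We apply the rule to the points drawn from $\mu$, and need only $\sum_n\alpha_n=\infty$.

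## §6. Two observations per point

A repeated evaluation separates the noise from the variation of $Q$. It turns out that we need to learn just one number about the noise, namely $\kappa$.

Assume that $r_i\ge2$ for infinitely many $i$. Discarding $X_1$ if necessary, we may suppose that infinitely many of these $i$ are odd. Let $d_\ell$ be the number of points with $r_i\ge2$ among the first $\ell$ training points. Let $\kappa_\ell$ be the average of $e^{-|Y-Y'|}$ over these points, where $Y$ and $Y'$ are the first two observations at the point. A cube $A\in\mathcal C_\ell$ passes the $k$-th test if (2) holds and
$$\delta_\ell\le2^{-k},\qquad d_\ell\ge8^k,\qquad K_\ell(A)\ge\kappa_\ell-2^{-k}.\tag{7}$$

**Theorem 2.** *Assume that $r_i\ge2$ for infinitely many $i$, as when $r_i\equiv2$, and use the rule just defined. Then $Q(X_n^*)\to q$ almost surely, for every search problem and every noise distribution.*

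**Proof.** The value of $Q$ cancels in $Y-Y'$. So $\kappa_\ell$ is an average of $d_\ell$ i.i.d. variables in $[0,1]$ with mean $\kappa$. An average of $j$ such variables differs from $\kappa$ by more than $j^{-1/3}$ with probability at most $2\exp(-2j^{1/3})$. Hence, almost surely, $|\kappa_\ell-\kappa|\le d_\ell^{-1/3}$ for all large $\ell$.

By Lemma 1A with $v=q$, some cube of positive measure has $M(A)<m(q)+1/k$ and $K(A)>\kappa-2^{-k}$. This cube passes the $k$-th test for all large $\ell$, so every $\ell_k$ is finite. By (7) and Lemma 1B, almost surely,
$$\kappa-K(A_k)\le3\cdot2^{-k}\quad\text{for all large }k.\tag{8}$$

Define $h(v)=\kappa-\mathbb Ee^{-|v+\eta_1-\eta_2|}$. Since $e^{-|x|}$ is the characteristic function of the Cauchy law,
$$h(v)=\int|\chi(u)|^2\,(1-\cos uv)\,\frac{du}{\pi(1+u^2)} .$$
Thus $h$ is continuous and nonnegative, and it is positive for $v\ne0$. From its definition, $h(v)\to\kappa>0$ as $|v|\to\infty$. It follows that $h_\epsilon=\inf_{|v|\ge\epsilon}h(v)>0$ for every $\epsilon>0$.

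If $X$ and $X'$ are drawn independently from $\mu$ conditioned on $A$, then
$$\kappa-K(A)=\mathbb E\,h(Q(X)-Q(X'))\ge h_\epsilon\,\rho(A,2\epsilon)\,(1-\rho(A,\epsilon)).$$
By Lemma 2A, $\rho(A_k,\epsilon)\le1/2$ eventually. Then (8) gives $\rho(A_k,2\epsilon)\le6\cdot2^{-k}/h_\epsilon$ for all large $k$, and Lemma 2B applies. $\square$

If $G$ is known, we may put $\kappa_\ell=\kappa$ and drop the condition on $d_\ell$. One observation per point then gives almost sure convergence for every search problem.

## §7. The need for repeated observations

For unknown noise, Theorem 1 leaves out the functions that are unbounded on every open set of positive measure. We now show that some such exception is unavoidable, even for adaptive algorithms.

Let $\mu$ be uniform on $(0,1]$. An **algorithm** has a random seed $\xi$, independent of the noise, and makes one evaluation per step. It chooses $X_n\in(0,1]$ as a measurable function of $\xi,Y_1,\ldots,Y_{n-1}$, and observes $Y_n$ at $X_n$. It then reports any $X_n^*\in(0,1]$ that is a measurable function of $\xi,Y_1,\ldots,Y_n$.

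Step $n$ is a **repeat** if $X_n\in\{X_1,\ldots,X_{n-1}\}$. The algorithm **repeats finitely often** if, for almost every seed, every sequence of observations leads to finitely many repeats.

**Theorem 3.** *Let $g$ be a bounded positive density such that $g(y)\le c\,g(y-1)$ for some $c\ge1$ and all $y$. Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing. Consider an algorithm that repeats finitely often, and for which $Q(X_n^*)\to q$ in probability for every bounded $Q$ and every noise distribution.*

*Then there is a Borel function $Q\ge0$ with $q=0$ and $\mathbb E\Phi(Q(X))<\infty$ such that, under noise with density $g$,*
$$\mathbb P\{Q(X_n^*)>1\text{ infinitely often}\}=1 .$$

The double exponential, logistic and Cauchy densities all qualify.

**Proof.** We add rare unit jumps to $Q$ at finer and finer scales. Until a scale is resolved, its jumps pass for noise. Meanwhile the algorithm must keep reporting new points, and one of them lands on a jump.

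*Step 1: removing the repeats.* In the *muted model*, the observation at a repeat is replaced by an independent variable with density $g$. Suppose that the noise has a bounded positive density. On the event that there is no repeat after step $n$, the law of $(\xi,Y_1,Y_2,\ldots)$ in one model has a density with respect to its law in the other. This density is a finite product of positive finite ratios, one for each repeat.

In both models these events increase to an event of probability one. So the two laws have the same null sets, and convergence in probability under one implies it under the other. All noises used below have bounded positive densities. We may therefore work in the muted model throughout.

*Step 2: the intermediate problems.* Choose $p_k\in(0,1)$ with $\sum_kp_k(1+\Phi(k+1))<\infty$. Let $\zeta$ have density $g$, and let $B_k$ be Bernoulli with parameter $p_k$, all independent. For $k\ge0$, let $g_k$ be the density of $\zeta+\sum_{l>k}B_l$. It is bounded and positive, and $g_k(y)\le c\,g_k(y-1)$.

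We will choose integers $J_1<J_2<\cdots$. The $k$-th grid consists of the intervals $((i-1)/J_k,i/J_k]$, $1\le i\le J_k$. Let $f_k$ be a random function that is zero on the first of these intervals and takes independent Bernoulli$(p_k)$ values on the others. The $f_k$ are independent of each other, of the seed and of the noise. Put
$$Q_k(x)=x+f_1(x)+\cdots+f_k(x),\qquad k\ge0.$$
Let $\mathbb P_k$ be the joint law of $f_1,\ldots,f_k$ and the run of the algorithm on $Q_k$ with noise density $g_k$.

Every realization of $Q_k$ is bounded, is at least $x$, and equals $x$ near zero. By hypothesis, $X_n^*\to0$ in probability under $\mathbb P_k$. As $X_n^*>0$, the algorithm reports infinitely many distinct points, $\mathbb P_k$-almost surely.

*Step 3: choosing the grids.* Put $n_0=J_0=1$. Suppose that $n_{k-1}$ and $J_1,\ldots,J_{k-1}$ have been chosen, so that $\mathbb P_{k-1}$ is defined. Let $D(n)$ be the number of distinct points among $X_k^*,\ldots,X_n^*$. By Step 2 we can choose $n_k>\max(k,n_{k-1})$ with
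$$\mathbb E_{k-1}(1-p_k/c)^{D(n_k)}\le2^{-k}.\tag{9}$$
Write $n=n_k$, and consider the list $X_1,\ldots,X_n,X_1^*,\ldots,X_n^*$. Choose $J_k>J_{k-1}$ so large that the following event has $\mathbb P_{k-1}$-probability at least $1-2^{-k}$: no entry lies in the first interval of the $k$-th grid, and distinct points of the list lie in distinct intervals.

We couple two runs of $n$ steps. They share $f_1,\ldots,f_{k-1}$, the seed and the muted observations. They also share independent variables $\zeta_1,\ldots,\zeta_n$ with density $g_k$, and independent Bernoulli$(p_k)$ variables $\beta_1,\ldots,\beta_{2n}$. In each run the entries of the list receive labels, in order. At a step $j$ that is not a repeat,
$$Y_j=Q_{k-1}(X_j)+(\text{label of }X_j)+\zeta_j .$$

- In the first run, the $j$-th entry receives the label $\beta_j$ if it is a new point. Otherwise it keeps its earlier label. Since $\beta_j+\zeta_j$ has density $g_{k-1}$ and is independent of the past, this run has law $\mathbb P_{k-1}$.
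- In the second run, entries in the first interval receive the label 0. Any other entry, say the $j$-th, receives $\beta_j$ if its interval contains no earlier entry. Otherwise it receives the label already used in that interval. This reveals the values of $f_k$ as they are needed. So the run has law $\mathbb P_k$, and the labels are the values of $f_k$.

By the choice of $J_k$, the two runs and their labels coincide with probability at least $1-2^{-k}$. In particular:

$(*)$ *The laws of $(f_1,\ldots,f_{k-1},\xi,Y_1,\ldots,Y_{n_k})$ under $\mathbb P_{k-1}$ and $\mathbb P_k$ differ by at most $2^{-k}$ on every event.*

In the first run, condition on $f_1,\ldots,f_{k-1},\xi,Y_1,\ldots,Y_n$. This determines the list. The joint density of the $\beta_j$ and the $Y_j$ is a product in which each factor involves at most one $\beta_j$. So the $\beta_j$ remain independent. If $j\le n$ is not a repeat and $y=Y_j-Q_{k-1}(X_j)$, the conditional probability that $\beta_j=1$ is
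$$\frac{p_k\,g_k(y-1)}{p_k\,g_k(y-1)+(1-p_k)\,g_k(y)}\ge\frac{p_k}{c}.$$
For all other $j$ it is $p_k$. Distinct points take their labels from distinct $\beta_j$. By (9), the probability that $X_k^*,\ldots,X_n^*$ all have label 0 is at most $2^{-k}$.

Define the event
$$F_k=[\,f_k(X_j^*)=1\text{ for some }k\le j\le n_k\,].$$
The coupling gives $\mathbb P_k\{F_k^c\}\le2\cdot2^{-k}$. Applying $(*)$ at the later stages, we obtain
$$\mathbb P_l\{F_k^c\}\le3\cdot2^{-k}\qquad\text{for all }l\ge k.\tag{10}$$

*Step 4: the limit.* Let $Q(x)=x+\sum_kf_k(x)$ where the sum is finite, and $Q(x)=2$ elsewhere. Let $\mathbb P$ be the joint law of all the $f_k$ and the run on $Q$ with noise density $g$.

Couple this run with the run on $Q_l$, using the same $f_i$, the same seed, the same muted observations and the same $\zeta$-part of the noise. The two runs agree for $n_k$ steps unless one of two things happens in the run on $Q_l$. Either the Bernoulli part of one of the first $n_k$ noise values is nonzero, or $f_i(X_j)=1$ for some $i>l$ and $j\le n_k$. The run on $Q_l$ is independent of the $f_i$ with $i>l$. So the probability of disagreement is at most $2n_k\sum_{i>l}p_i$.

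Letting $l\to\infty$ in (10) gives $\mathbb P\{F_k^c\}\le3\cdot2^{-k}$. By the Borel–Cantelli lemma, $Q(X_n^*)>1$ infinitely often, $\mathbb P$-almost surely.

For fixed $x$, the sum $\sum_kf_k(x)$ is almost surely finite. If it is nonzero, it is at most the largest $k$ with $f_k(x)=1$. Hence
$$\mathbb E\int_0^1\Phi(Q(x))\,dx\le\Phi(1)+\sum_kp_k\Phi(k+1)<\infty .$$
On $(0,1/J_k]$ we have $Q(x)=x$ unless $f_l(x)=1$ for some $l>k$. The expected fraction of the interval on which this happens is at most $\sum_{l>k}p_l$. So $\mathbb P\{q>1/J_k\}\le\sum_{l>k}p_l$, and $q=0$ almost surely.

By Fubini's theorem, some realization of $(f_1,f_2,\ldots)$ yields a function $Q$ with all the stated properties. $\square$

**Corollary.** *Fix the dimension $d$ and the sequence $r_1,r_2,\ldots$. There is a selection rule that converges almost surely for all search problems and all noise distributions if and only if $r_i\ge2$ for infinitely many $i$.*

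**Proof.** Theorem 2 gives one direction. For the other, let $\mu$ be uniform on a unit segment, identified with $(0,1]$, and take the sequence of probe points as the seed. If $r_i=1$ for all large $i$, the search repeats finitely often, and Theorem 3 applies. $\square$

Bounded functions satisfy every condition of the form $\mathbb E\Phi(Q(X)-q)<\infty$. By Theorem 3, no such condition can replace (a) in Theorem 1, for any rule.

## §8. Universal convergence without additivity

Devroye and Krzyżak (2002, §11) consider the following model. Each positive integer $x$ carries an i.i.d. sequence $Y(x,1),Y(x,2),\ldots$ with finite mean $Q(x)$, and $\inf_xQ(x)>-\infty$. We take the sequences to be independent of one another. At each step, an algorithm inspects one of these variables and reports an integer $X_n^*$. We allow both choices to depend on a random seed and on everything seen so far.

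The algorithm is universally convergent if $Q(X_n^*)\to\inf_xQ(x)$ in probability for all such problems. They leave open whether one exists. We answer this by using repeatedly the observation of Bahadur and Savage (1956) that a rare large value can move a mean without being noticed.

**Theorem 4.** *No universally convergent algorithm exists. This remains true if we admit only problems in which $Q$ has values in $\{-1,0,1\}$ and each $Y(x,1)$ takes at most two values.*

**Proof.** Suppose that some algorithm converges on all these problems. Let $\Pi_0$ be the problem with $Y(1,\cdot)\equiv0$ and $Y(x,\cdot)\equiv1$ for $x\ge2$. Put $x_0=n_0=1$.

Given $\Pi_{k-1}$, choose $x_k>x_{k-1}$ so large that, under $\Pi_{k-1}$, the algorithm inspects $x_k$ in its first $n_{k-1}$ steps with probability at most $2^{-k}$. Modify $\Pi_{k-1}$ by setting $Y(x_k,\cdot)\equiv-1$. In the modified problem $x_k$ is the unique minimizer. So for some $n_k>n_{k-1}$, we have $X_{n_k}^*=x_k$ with probability at least $1-2^{-k}$.

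Put $p=2^{-k}/n_k$. Obtain $\Pi_k$ from $\Pi_{k-1}$ by letting $Y(x_k,j)$ equal $-1$ with probability $1-p$, and $2/p-1$ with probability $p$. Its mean is again 1. The large value is seen within $n_k$ steps with probability at most $2^{-k}$. Hence, under $\Pi_k$, we have $X_{n_k}^*=x_k$ with probability at least $1-2\cdot2^{-k}$.

For $l>k$, passing from $\Pi_{l-1}$ to $\Pi_l$ changes the probability of this event by at most $2^{-l}$, by the choice of $x_l$. The probability is therefore at least $1-3\cdot2^{-k}$ under every $\Pi_l$ with $l\ge k$.

Let $\Pi$ be the problem with all the changes made. Runs on $\Pi$ and on $\Pi_l$ can be coupled to agree until an integer $x\ge x_{l+1}$ is inspected. Under $\Pi$, the probability that this happens within $n_k$ steps tends to zero as $l\to\infty$. So the same lower bound holds under $\Pi$.

But in $\Pi$ we have $Q(x_k)=1$ for all $k\ge1$, while $\inf_xQ(x)=Q(1)=0$. Thus $\mathbb P\{Q(X_{n_k}^*)=1\}\to1$, a contradiction. $\square$

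## §9. References

S. Andradóttir and A. A. Prudius, "Adaptive random search for continuous simulation optimization," *Naval Research Logistics*, vol. 57, pp. 583–604, 2010.

R. R. Bahadur and L. J. Savage, "The nonexistence of certain statistical procedures in nonparametric problems," *Annals of Mathematical Statistics*, vol. 27, pp. 1115–1122, 1956.

O. Barndorff-Nielsen, "On the limit behaviour of extreme order statistics," *Annals of Mathematical Statistics*, vol. 34, pp. 992–1002, 1963.

S. Baumert and R. L. Smith, "Pure random search for noisy objective functions," Technical Report, University of Michigan, 2002.

Y. L. Chia and P. W. Glynn, "Limit theorems for simulation-based optimization via random search," *ACM Transactions on Modeling and Computer Simulation*, vol. 23, article 16, 2013.

A. Delaigle, P. Hall, and A. Meister, "On deconvolution with repeated measurements," *Annals of Statistics*, vol. 36, pp. 665–685, 2008.

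L. Devroye, "An expanding automaton for use in stochastic optimization," *Journal of Cybernetics and Information Science*, vol. 1, pp. 82–94, 1977.

L. Devroye, "The uniform convergence of nearest neighbor regression function estimators and their application in optimization," *IEEE Transactions on Information Theory*, vol. IT-24, pp. 142–151, 1978.

L. Devroye and A. Krzyżak, "Random search under additive noise," in: *Modeling Uncertainty*, (edited by M. Dror, P. L'Ecuyer and F. Szidarovszky), pp. 383–417, Kluwer, Boston, 2002.

J. Geffroy, "Contributions à la théorie des valeurs extrêmes," *Publications de l'Institut de Statistique des Universités de Paris*, vol. 7, pp. 37–185, 1958.

X.-Y. Gong and M. Sellke, "Asymptotically optimal pure exploration for infinite-armed bandits," arXiv:2306.01995, 2023.

L. Györfi, M. Kohler, A. Krzyżak, and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*, Springer-Verlag, New York, 2002.

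S. Kiatsupaibul, R. L. Smith, and Z. B. Zabinsky, "Single observation adaptive search for continuous simulation optimization," *Operations Research*, vol. 66, pp. 1713–1727, 2018.

C. McDiarmid, "On the method of bounded differences," in: *Surveys in Combinatorics 1989*, pp. 148–188, Cambridge University Press, 1989.

A. Meister, "Support estimation via moment estimation in presence of noise," *Statistics*, vol. 40, pp. 259–275, 2006.

G. Morvai, S. R. Kulkarni, and A. B. Nobel, "Regression estimation from an individual stable sequence," *Statistics*, vol. 33, pp. 99–118, 1999.

R. Y. Rubinstein and I. Weissman, "The Monte Carlo method for global optimization," *Cahiers du Centre d'Etudes de Recherche Opérationnelle*, vol. 21, pp. 143–149, 1979.

S. J. Yakowitz and L. Fisher, "On sequential search for the maximum of an unknown function," *Journal of Mathematical Analysis and Applications*, vol. 41, pp. 234–259, 1973.

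Z. Zhou and X. Jiang, "Blind random search with noisy loss measurements: averaging, thresholding, and almost sure convergence," arXiv:2609.04636, 2026.

Z. Zhou and J. C. Spall, "Blind random search with noisy measurements: almost sure convergence and convergence rates," arXiv:2610.33302, 2026.
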